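\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite,hyperref}

\newcommand{\innp}[1]{\left\langle #1 \right\rangle}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vyb}{\overline{\mathbf{y}}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\opt}{\mathrm{OPT}}

\theoremstyle{plain}\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Packing and Covering LPs without a Clock:\\ Exponential Slowdown of Dual Averaging and an\\ Asynchronous $\widetilde{O}(\frac{1}{\epsilon^2})$-Round Algorithm}
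\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In width-independent distributed solvers for packing and covering linear programs, each variable reacts only to its own constraints, but the fastest solvers are analyzed with all variables moving in lockstep. We ask whether the dual averaging algorithm of Diakonikolas and Orecchia \cite{DO17}, which takes $\widetilde{O}(\frac{1}{\epsilon^2})$ synchronous iterations, needs its clock. It does: if every variable may sit out one step in a hundred, the algorithm can take $2^{\Omega(1/\epsilon^2)}$ steps on an instance of size $\mathrm{poly}(\frac1\epsilon)$. Keeping the variables above a floor still leaves it with $\Omega(\frac{1}{\epsilon^4})$ steps. We then show that the $\widetilde{O}(\frac{1}{\epsilon^2})$ bound can be recovered under arbitrary speeds and arbitrary delays, by giving each variable a step size that is separate from its value. In the resulting algorithm no variable waits for another, both solutions are feasible at all times, and the packing guarantee degrades gracefully when variables crash. To our knowledge, the best previous bound for a solver that does not synchronize its variables was $\widetilde{O}(\frac{1}{\epsilon^5})$.
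\end{abstract}

\section{Introduction}\label{sec:intro}

After scaling, a packing linear program (LP) and its dual covering LP read:
\begin{gather}
\max\left\{\innp{\ones,\vx}:\ \mA\vx\leq\ones,\ \vx\geq\zeros\right\},\label{eq:P}\tag{P}\\
\min\left\{\innp{\ones,\vy}:\ \mA^T\vy\geq\ones,\ \vy\geq\zeros\right\},\label{eq:C}\tag{C}
\end{gather}
where $\mA$ is a non-negative $m\times n$ matrix with no zero column, whose smallest non-zero entry is $1$ and whose largest entry is $\|\mA\|_\infty$. We write $\opt$ for the common optimal value. In the distributed setting, variable $j$ and constraint $i$ of \eqref{eq:P} can communicate only if $A_{ij}\neq 0$. Given an accuracy $\epsilon$, the goal is a number of rounds that is polynomial in $1/\epsilon$ and $\log M$, where $M=mn\|\mA\|_\infty/\epsilon$.

Diakonikolas and Orecchia \cite{DO17} gave a particularly short solver of this kind. They replace the constraints by a power penalty,
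\begin{equation}\label{eq:f}
f_\alpha(\vx)=-\innp{\ones,\vx}+\frac{\alpha}{1+\alpha}\sum_{i=1}^m(\mA\vx)_i^{\frac{1+\alpha}{\alpha}},\qquad \alpha=\frac{\epsilon}{4\log M},
\end{equation}
and run dual averaging on truncated gradients with a second power regularizer. Written in terms of $\vx$ alone, their algorithm starts every variable at $x^{(0)}=\frac{1-\epsilon}{n\|\mA\|_\infty}$ and repeats
\begin{equation}\label{eq:DA}
x_j^{-\alpha}\ \leftarrow\ x_j^{-\alpha}+\frac{\alpha^2}{4}\min\{1,\nabla_jf_\alpha(\vx)\}
\end{equation}
for all $j$ simultaneously. They show that it reaches $(1-3\epsilon)\opt$ in $O(\frac{\log^2M}{\epsilon^2})$ iterations.

The rule \eqref{eq:DA} contains no iteration counter. Moreover, the local smoothness lemma behind it \cite[Lemma 2.1]{DO17} lets every variable choose its own step length, zero included, without increasing the convex function $f_\alpha$. One would therefore expect that a variable which occasionally misses a step does little harm. The other half of the analysis in \cite{DO17}, however, adds up past gradients with the same weights for all the variables. We ask whether this matters: \emph{does the algorithm need its variables to run at the same speed, and if so, does the $\widetilde{O}(\frac{1}{\epsilon^2})$ bound?}

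Our first answer is that the algorithm does. Fix any integer $S\geq2$, and let each variable sit out at most one step in every $S$, with all gradients exact and up to date. Then \eqref{eq:DA} can remain below $(1-4\epsilon)\opt$ for $2^{\Omega(1/\epsilon^2)}$ steps, and a constant factor away from $\opt$ for $M^{\Omega(1/\epsilon)}$ steps, on instances with $M=\mathrm{poly}(1/\epsilon)$ (Theorem~\ref{thm:drift}). The reason is that a useful variable can be kept tiny if its gradient oscillates and it runs slightly faster when the gradient is positive. The obvious remedy is to forbid very small values. The same theorem shows that $\Omega(\frac{1}{\epsilon^4})$ steps may then still be needed.

Our second answer is that the bound does not. We give an algorithm for essentially the same objective that converges in $O(\frac{\log^3(M)\log(1/\epsilon)}{\epsilon^2})$ rounds in a far more hostile model (Theorems~\ref{thm:packing} and \ref{thm:covering}). There, an adversary interleaves the individual reads and writes of the variables, and a round ends once every variable has completed an update. Neither the ratio of the speeds nor the age of the information is bounded, and no parameter of the algorithm depends on them. Each constraint is just a pair of counters. Variables may also crash: the others then solve the LP on the capacity that remains, with an additive loss of $O(1)$ per crashed variable, and this loss disappears after $\widetilde{O}(\frac{1}{\epsilon^4})$ rounds. We do not know whether it can be removed within $\widetilde{O}(\frac{1}{\epsilon^2})$ rounds, or whether any acceleration is possible in this model.

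\subsection{Related Work}

Width-independent solvers go back to Luby and Nisan \cite{LN93}, whose $\widetilde{O}(\frac{1}{\epsilon^4})$ iteration bound was carried over to distributed models in \cite{BBR04,KMW06} and to mixed packing and covering in \cite{You01}. The dependence on $\epsilon$ was improved by Allen-Zhu and Orecchia \cite{AO15}, by Mahoney \textit{et al}.\ \cite{MRWZ16}, and in \cite{DO17}. Recent work includes a solver for mixed packing and covering in the CONGEST model \cite{BGW26}, and nearly tight bounds on the number of matrix-vector products, with a lower bound of $\Omega(\frac{\log(1/\epsilon)}{\epsilon})$ \cite{DK26}. All of these bounds count synchronous iterations or complete matrix-vector products.

The work closest to ours is that of Awerbuch and Khandekar \cite{AK09}, who asked for solvers that need no global clock and gave a stateless one with convergence time $\widetilde{O}(\frac{1}{\epsilon^5})$. We borrow from them the use of short steps that depend only on the sign of the gradient and are taken only when it is large enough. We also borrow the idea that a long period with little progress yields a dual certificate; for better-response dynamics in games, a related argument appears in \cite{AAEMS08}. Allen-Zhu and Orecchia \cite[Appendix B]{AO15} observed that their faster solver can be given the other features of a stateless algorithm, but not the absence of a clock. The stateless algorithm for fair packing in \cite{MSZ16} assumes that all variables have the same speed.

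Any synchronous algorithm can also be run through a synchronizer \cite{Awe85}. If nothing fails, this preserves the number of rounds up to a constant factor. However, each constraint must then wait for all of its variables, so one crash halts every node at distance $d$ within $O(d)$ further iterations. The general theory of asynchronous gradient methods avoids waiting, but typically requires diagonal dominance or step sizes that shrink with the delays \cite{BT89,SHY17}. Our potential function adds to the objective a term that accounts for outdated information, as is done in \cite{SHY17,CC18}. Growing a step geometrically until it meets resistance is familiar from TCP slow start \cite{Jac88} and Rprop \cite{RB93}; here the growth is controlled by a second packing problem. Finally, the exponential bound in Theorem~\ref{thm:drift} resembles the one for fictitious play in potential games \cite{PPSC23}, where accumulated deficits also make successive phases longer. Our objective is convex, and the slowdown is caused by the schedule alone.

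\subsection{Notation and Preliminaries}

\paragraph{Notation.} Throughout, $\epsilon\in(0,1/4]$, logarithms are natural unless a base is shown, and $\widetilde{O}$ hides factors polylogarithmic in $M$. We write $i\sim j$ if $A_{ij}\neq0$. Since $\opt\geq1/\|\mA\|_\infty$, the number $\nu=1/M$ satisfies
\begin{equation}\label{eq:nu}
m\nu\leq\epsilon\,\opt,\qquad \mA(\nu\ones)\leq\epsilon\ones,\qquad (1-\epsilon)^{1/\alpha}\leq\nu .
\end{equation}

\paragraph{Smoothing.} We have $\nabla_jf_\alpha(\vx)=\sum_iA_{ij}(\mA\vx)_i^{1/\alpha}-1$, so we think of $(\mA\vx)_i$ as the \emph{load} of constraint $i$ and of $(\mA\vx)_i^{1/\alpha}$ as its \emph{price}. In Section~\ref{sec:algo} it is convenient to raise all prices by $\nu$. Define
$$
\pi(\ell)=\ell^{1/\alpha}+\nu,\qquad F(\vx)=f_\alpha(\vx)+\nu\innp{\ones,\mA\vx}.
$$
Then $F$ is convex, and $\nabla F(\vx)=\mA^T\vy-\ones$ for $y_i=\pi((\mA\vx)_i)$. As $\nu^{-\alpha}=e^{\epsilon/4}\leq 2$,
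\begin{equation}\label{eq:lip}
0\leq\pi'(\ell)\leq\tfrac1\alpha\pi(\ell)^{1-\alpha}\leq\tfrac2\alpha\pi(\ell)\quad\text{for all }\ell\geq0.
\end{equation}

\paragraph{Asynchronous Executions.} Each constraint stores counters that its variables can read or add to. Each variable $j$ repeats a \emph{cycle}: it \emph{reads} every constraint $i\sim j$, then \emph{decides} on its new state, and then \emph{writes} to every constraint $i\sim j$. The reads of one cycle may be issued in parallel, and so may the writes. A read of one constraint, a decision, and a write to one constraint are each atomic events. An \emph{execution} is any interleaving of these events, and time $t$ refers to the state after the $t$-th event. A variable may \emph{crash} at any point, even between two writes, after which it takes no further part and keeps its value. Constraints do not crash. The execution is cut into consecutive \emph{rounds}, each ending as soon as every variable that has not crashed has performed a complete cycle inside it. If all variables move in lockstep, a round is one distributed iteration.

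\section{Algorithm and Convergence Analysis}\label{sec:algo}

Algorithm~\ref{algo} (\textsc{AsyncPackingCovering}) departs from \eqref{eq:DA} in two ways. First, a variable moves only if the gradient it sees is at least $\epsilon$ in absolute value. Second, it keeps a step size $w_j$, which grows by a factor $1+\Theta(1/\log M)$ per cycle for as long as it is useful. A tiny variable can therefore become significant in polylogarithmically many cycles. The step sizes compete for the constraints through a second price, $r_i^q$, which keeps $\mA\vw$ bounded.

\begin{algorithm}
\caption{\textsc{AsyncPackingCovering}($\mA,\epsilon$)}\label{algo}
\begin{algorithmic}[1]
\State Parameters: $\kappa=\frac{\alpha\epsilon}{200}$, $q=\lceil\log_2M\rceil$, $\lambda=\frac{1}{q+1}$
\State Initialization: $\vx=\zeros$, $\vw=\nu\ones$, $\ell_i=0$, $r_i=(\mA\vw)_i$, and $z_{ij}=1$ for $i\sim j$
\Loop\ (separately for each variable $j$)
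\State Read $(\ell_i,r_i)$ for all $i\sim j$
\State $p=\sum_iA_{ij}\pi(\ell_i)$, \ $s=\sum_iA_{ij}r_i^{\,q}$
\State \textbf{if} $p\leq1-\epsilon$ \textbf{then} $x_j=x_j+\kappa(x_j+w_j)$
\State \textbf{if} $p\geq1+\epsilon$ \textbf{then} $x_j=(1-\kappa)x_j$
\State \textbf{if} $p+s\leq1-\epsilon$ \textbf{then} $w_j=(1+\lambda)w_j$ \Comment{a \emph{green} cycle}
\State \textbf{else} $w_j=\nu$, and $z_{ij}=\pi(\ell_i)+r_i^{\,q}$ for all $i\sim j$ \Comment{a \emph{red} cycle}
\State For all $i\sim j$, add $A_{ij}$ times the change in $(x_j,w_j)$ to $(\ell_i,r_i)$
\EndLoop
\State Solutions at any time: $\vx$, and $\overline{y}_i=\frac{1}{1-\epsilon}\max_{j\sim i}z_{ij}$ (zero for an empty row)
\end{algorithmic}
\end{algorithm}

Lines 5--9 form the decision, and they use the values that were read. We write $\vx(t),\vw(t)$ for the values held by the variables at time $t$, and $y_i(t)=\pi((\mA\vx(t))_i)$ for the true prices. For a cycle $c$, let $p_c,s_c$ be the two sums it computes, $w_c$ the step size it starts with, and $d_c$ the change it makes to its variable. Its \emph{gain} is $g_c=d_c(1-p_c)\geq0$, which is the decrease in $F$ that the variable expects.

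As in \cite{DO17}, we bound the distance between an upper bound and a lower bound on the optimum of the smoothened problem. Both have to be built differently. The objective can increase when a variable acts on old prices, so our upper bound adds a correction to it. Past gradients cannot be averaged with common weights, so our lower bound uses only the last few rounds. Its error will be proportional to the decrease in the upper bound during those rounds.

\subsection{Feasibility and the Upper Bound}

We first check that delays cannot overload a constraint.

\begin{lemma}\label{lem:feas}(Feasibility.)
At all times and for all $i$, we have $(\mA\vw)_i,r_i\leq2$ and $(\mA\vx)_i,\ell_i\leq1$. Moreover, each of $\pi(\ell_i)$ and $y_i$ is at most $1+\frac{\epsilon}{30}$ times the other.
\end{lemma}
\begin{proof}
Let $(x_{ij},w_{ij})$ be the state that $j$ last wrote to $i$, so that $\ell_i=\sum_jA_{ij}x_{ij}$ and $r_i=\sum_jA_{ij}w_{ij}$. At any time, at most one cycle of $j$ has read $i$ and not yet written to it, and that cycle starts from $(x_{ij},w_{ij})$.

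Fix $i$ and a time $t$. Let $t_0\leq t$ be the last time at which $r_i\leq1$; it exists by \eqref{eq:nu}. A cycle that reads $i$ during $(t_0,t]$ has $s>1$ and is red. Hence both $w_j(t)$ and $w_{ij}(t)$ are at most $(1+\lambda)w_{ij}(t_0)$, which gives the first claim.

Next, let $t_0\leq t$ be the last time at which $\ell_i\leq(1-\epsilon)^\alpha$. A cycle that reads $i$ during $(t_0,t]$ has $p>1-\epsilon$ and does not increase its variable. Hence both $x_j(t)$ and $x_{ij}(t)$ are at most $x_{ij}(t_0)+\kappa(x_{ij}(t_0)+w_{ij}(t_0))$. So $(\mA\vx)_i$ and $\ell_i$ are at most $(1-\epsilon)^\alpha+3\kappa\leq1-\alpha\epsilon+3\kappa\leq1$.

Finally, $x_j$ is at most one decision ahead of $x_{ij}$, so $|\ell_i-(\mA\vx)_i|\leq\kappa(\ell_i+r_i)\leq3\kappa$. By \eqref{eq:lip}, the two prices differ by a factor of at most $e^{6\kappa/\alpha}\leq1+\frac{\epsilon}{30}$.
\end{proof}

A price is thus accurate when it is read, but it may be far off by the time it is used. Let $E_j(t)$ be the sum over $i$ of $A_{ij}$ times the total variation of $y_i$ since the last decision of $j$ (or since time $0$). Our upper bound is
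$$
U(t)=F(\vx(t))+2B(t),\qquad B(t)=\kappa\sum_{j\text{ not crashed}}\big(x_j(t)+w_j(t)\big)E_j(t).
$$
Note that $U(0)=0$ and $U(t)\geq F(\vx(t))\geq-\opt$. The next lemma says that whoever moves the prices gains enough to pay for the errors this causes in all pending decisions.

\begin{lemma}\label{lem:descent}(Descent under arbitrary delays.)
The function $U$ is non-increasing. If the decision of cycle $c$ changes $\vy$ by $\mu_c$ in the $\ell_1$ norm, then it decreases $U$ by at least $\frac12(g_c+\kappa\mu_c)$.
\end{lemma}
\begin{proof}
Reads and writes do not affect $U$, and a crash can only decrease it. Consider the decision of a cycle $c$ of variable $j$. Let $E$ be the value of $E_j$ just before it is reset, counting the price changes caused by $c$ itself. Let $h=\kappa(x_j+w_j)E$, with $x_j,w_j$ taken before the decision, so that $|d_c|E\leq h$. If $d_c\neq0$ then $|1-p_c|\geq\epsilon$, so in all cases
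$$
|d_c|\,p_c\leq\frac{1+\epsilon}{\epsilon}g_c\leq\frac{5}{4\epsilon}g_c .
$$
By Lemma~\ref{lem:feas}, everywhere on the segment between the old and the new $\vx$ we have $|(\mA^T\vy)_j-p_c|\leq\frac{\epsilon}{30}p_c+E$. Integrating along this segment, $F$ changes by at most
$$
-g_c+|d_c|\left(\tfrac{\epsilon}{30}p_c+E\right)\leq-\tfrac{23}{24}g_c+h.
$$
Integrating \eqref{eq:lip} along the same segment,
$$
\kappa\mu_c\leq\frac{2\kappa}{\alpha}|d_c|\left(\left(1+\tfrac{\epsilon}{30}\right)p_c+E\right)\leq\frac{g_c+h}{75}.
$$
Since $\mA(\vx+\vw)\leq3\cdot\ones$, the price changes add at most $3\kappa\mu_c$ to $B$, after which resetting $E_j$ removes $h$. Altogether, $U$ changes by at most $-\frac{23}{24}g_c-h+6\kappa\mu_c\leq-\frac12(g_c+\kappa\mu_c)$.
\end{proof}

\subsection{Lower Bound from a Time Interval}

Fix an interval $I=(t_0,t_1]$ and let $\Delta=U(t_0)-U(t_1)$. Let $C$ be the set of variables that have crashed by time $t_1$, and let $V_i$ be the total variation of $y_i$ during $I$. By Lemma~\ref{lem:descent},
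\begin{equation}\label{eq:budget}
\sum_{c\text{ decided in }I}g_c\leq2\Delta,\qquad\|\vV\|_1\leq\frac{2\Delta}{\kappa}.
\end{equation}
If $\Delta$ is small, then all the variables saw nearly the same prices during $I$, whenever they looked. Their separate observations can therefore be combined.

\begin{lemma}\label{lem:lower}(Lower bound.)
Let $\vv\geq\zeros$, and suppose that every $j\notin C$ has a cycle $c$ inside $I$ with $p_c+(\mA^T\vv)_j\geq1-\epsilon$. Then $\vx=\vx(t_1)$ and $\vy=\vy(t_1)$ satisfy
\begin{equation}\label{eq:slack}
\sum_{j\notin C}x_j(\mA^T\vy)_j\leq(1+2\epsilon)\sum_{j\notin C}x_j+\frac{5\Delta}{\kappa}.
\end{equation}
Moreover, for every $\vx^*$ that is feasible for \eqref{eq:P} and agrees with $\vx$ on $C$,
$$
F(\vx^*)\geq U(t_1)-4\epsilon\,\opt-\|\vv\|_1-\frac{8\Delta}{\kappa}.
$$
\end{lemma}
\begin{proof}
For $j\notin C$, let $c$ be its last cycle decided by time $t_1$. Its reads lie in $I$, so $(\mA^T\vy)_j\leq(1+\frac{\epsilon}{30})p_c+(\mA^T\vV)_j$. If $p_c\geq1+\epsilon$, then $g_c\geq\kappa x_j(p_c-1)$. Thus $x_jp_c\leq(1+\epsilon)x_j+g_c/\kappa$ in all cases. Summing over $j$ and using $\mA\vx\leq\ones$ and \eqref{eq:budget} gives \eqref{eq:slack}.

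The cycle in the hypothesis has $p_c\leq(1+\frac{\epsilon}{30})(\mA^T(\vy+\vV))_j$. Hence $(\mA^T(\vy+\vV+\vv))_j\geq1-2\epsilon$ for all $j\notin C$. By convexity, \eqref{eq:slack}, and the feasibility of $\vx$ and $\vx^*$,
$$
F(\vx)-F(\vx^*)\leq\sum_{j\notin C}\big((\mA^T\vy)_j-1\big)(x_j-x_j^*)\leq4\epsilon\,\opt+\frac{5\Delta}{\kappa}+\|\vV\|_1+\|\vv\|_1 .
$$
Every $j\notin C$ makes a decision in $I$, so $E_j(t_1)\leq(\mA^T\vV)_j$. Therefore $2B(t_1)\leq6\kappa\|\vV\|_1\leq12\Delta\leq\Delta/\kappa$, and the claim follows from \eqref{eq:budget}.
\end{proof}

\subsection{Step Sizes, the Gap Decrease, and Convergence}

It remains to find a small vector $\vv$ for a short interval $I$. Since $\nu\leq w_j\leq2$, any $R=\big\lfloor\frac{\log(2M)}{\log(1+\lambda)}\big\rfloor+1=O(\log^2M)$ consecutive cycles of a variable include a red one. In a red cycle $p_c+s_c>1-\epsilon$, so the second prices are the natural candidate for $\vv$.

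\begin{lemma}\label{lem:main}(Main Lemma.)
Suppose that $I$ contains $2R$ complete rounds, and let $I'$ be the part of $I$ that follows the first $R$ of them. Let $v_i=\max_{t\in I'}r_i(t)^q$. Then $\vv$ satisfies the hypothesis of Lemma~\ref{lem:lower}, and
$$
\|\vv\|_1\leq2\epsilon\,\opt+22|C|+\frac{11\Delta}{\kappa}.
$$
\end{lemma}

Before proving the lemma, we derive the packing guarantee from it. A crashed variable keeps the capacity it holds, so the right benchmark for the others is
$$
\opt_C=\max\Big\{\sum_{j\notin C}x_j':\ \vx'\geq\zeros,\ \sum_{j\notin C}A_{ij}x_j'\leq\max\Big\{0,\,1-\epsilon-\sum_{j\in C}A_{ij}x_j\Big\}\text{ for all }i\Big\}.
$$
Without crashes, this is $(1-\epsilon)\opt$.

\begin{theorem}\label{thm:packing}
In every execution of Algorithm~\ref{algo}, $\mA\vx\leq\ones$ at all times. There is $K=O\big(\frac{\log^3(M)\log(1/\epsilon)}{\epsilon^2}\big)$ such that at every time after the first $K$ rounds, if $C$ is the set of variables that have crashed so far, then
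$$
\sum_{j\notin C}x_j\geq\opt_C-9\epsilon\,\opt-22|C| .
$$
In particular, $\innp{\ones,\vx}\geq(1-10\epsilon)\opt$ if nothing has crashed. After $O\big(\frac{\log^3(M)\log(1/\epsilon)}{\epsilon^4}\big)$ rounds, the bound holds without the term $22|C|$.
\end{theorem}
\begin{proof}
Feasibility is part of Lemma~\ref{lem:feas}. Fix the time $t$ in question. Let $\vx^*$ agree with $\vx=\vx(t)$ on $C$ and attain $\opt_C$ elsewhere. Then $(\mA\vx^*)_i\leq\max\{1-\epsilon,(\mA\vx)_i\}\leq1$ for all $i$, so by \eqref{eq:nu},
\begin{equation}\label{eq:toLP}
F(\vx^*)-F(\vx)\leq\sum_{j\notin C}x_j-\opt_C+2\epsilon\,\opt.
\end{equation}
Define the gap $G(t')=U(t')-F(\vx^*)-6\epsilon\,\opt-22|C|$. It is non-increasing, and $G(0)\leq\opt$. A variable that has crashed by a time $t_1\leq t$ belongs to $C$ and already has its final value. So Lemmas~\ref{lem:lower} and \ref{lem:main} apply, with the same $\vx^*$, to any $2R$ consecutive rounds $(t_0,t_1]$ before $t$. They give $G(t_1)\leq\frac{19}{\kappa}(G(t_0)-G(t_1))$, that is,
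$$
G(t_1)\leq\frac{G(t_0)}{1+\kappa/19}.
$$
After $K=O(R\log(1/\epsilon)/\kappa)$ rounds we thus have $G\leq\epsilon\,\opt$, and hence
\begin{equation}\label{eq:final}
F(\vx)\leq U(t)\leq F(\vx^*)+7\epsilon\,\opt+22|C|.
\end{equation}
Together with \eqref{eq:toLP}, this proves the first bound.

For the last claim, a cycle with $p\leq1-\epsilon$ multiplies $x_j+\nu\in[\nu,2]$ by at least $1+\kappa$. So for some $R'=O(\log(M)/\kappa)$, any $R'$ consecutive cycles include one with $p>1-\epsilon$. We can then repeat the argument with intervals of $R'$ rounds and $\vv=\zeros$, without using Lemma~\ref{lem:main}.
\end{proof}

\paragraph{Proof of the Main Lemma.}
The idea is that a large counter $r_i$ must have been built up by green cycles, and that a green cycle gains in proportion to the second price it accepts. Green cycles older than $I$ cannot be charged to $\Delta$, but these matter only for crashed variables.

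\begin{proof}[Proof of Lemma~\ref{lem:main}]
Every $j\notin C$ has a red cycle inside $I'$. For that cycle $1-\epsilon<p_c+s_c\leq p_c+(\mA^T\vv)_j$, as required.

Fix $i$ and a time $t\in I'$ at which $v_i$ is attained. For each $j\sim i$, the step size $w_{ij}(t)$ last written to $i$ was produced from $\nu$ by a (possibly empty) run of consecutive green cycles. List the cycles of all these runs as $c_1,\dots,c_N$, in the order in which they read constraint $i$. Let $j_k$ be the variable of $c_k$, and let $r^{(k)}$ be the value of $r_i$ that it read. Put
$$
\rho_0=\nu\sum_jA_{ij}\leq\tfrac14,\qquad\rho_k=\rho_{k-1}+\lambda A_{ij_k}w_{c_k},
$$
so that $\rho_N=r_i(t)\leq 2$. When $c_k$ reads $i$, each variable has written the results of all its cycles among $c_1,\dots,c_k$, except possibly the last one. None of these results has been undone by a reset, and every step size is at least $\nu$. Hence $\rho_k\leq(1+\lambda)r^{(k)}$, and so $\rho_k^q\leq e\,(r^{(k)})^q$. Since $(q+1)\lambda=1$,
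\begin{equation}\label{eq:tele}
\rho_k^{q+1}-\rho_{k-1}^{q+1}\leq A_{ij_k}w_{c_k}\rho_k^q\leq e\,w_{c_k}A_{ij_k}(r^{(k)})^q .
\end{equation}

Let $k_0$ be the largest index such that $c_{k_0}$ was decided by time $t_0$, and let $k_0=0$ if there is none. If $k_0=0$, then $\rho_{k_0}^{q+1}\leq4^{-q}$. Otherwise,
$$
\rho_{k_0}^{q+1}\leq2e\,A_{ij_{k_0}}(r^{(k_0)})^q .
$$
In this case $j_{k_0}\in C$, because every other variable has a complete red cycle in $I\setminus I'$. Moreover, $c_{k_0}$ is one of the last two cycles that $j_{k_0}$ decided by time $t_0$. Indeed, a later cycle decided by $t_0$ is not in the list, so it has not written to $i$ by time $t$, and there is at most one such cycle.

Now add \eqref{eq:tele} over $k>k_0$, and then add over $i$. For a fixed cycle $c$, the terms $A_{ij}(r^{(k)})^q$ sum to at most $s_c$. A green cycle has $s_c\leq1-p_c\leq1$ and $d_c\geq\kappa w_c$, and therefore $w_cs_c\leq g_c/\kappa$. With \eqref{eq:budget}, we obtain
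$$
\sum_iv_i^{\frac{q+1}{q}}\leq m4^{-q}+4e|C|+\frac{2e\Delta}{\kappa}.
$$
The lemma follows, as $r^q\leq2^{-q}+2r^{q+1}$ for all $r\geq0$ and $m2^{-q}\leq m\nu\leq\epsilon\,\opt$.
\end{proof}

\subsection{The Covering Solution}

Without a clock, the constraints cannot average their prices over time as in \cite{DO17}. Instead, each variable keeps the prices $z_{ij}$ that last stopped it, and $\vyb$ is their scaled maximum.

\begin{theorem}\label{thm:covering}
In every execution of Algorithm~\ref{algo}, $\mA^T\vyb\geq\ones$ at all times. If no variable crashes, then $\innp{\ones,\vyb}\leq(1+O(\epsilon))\opt$ throughout all but $O(K)$ rounds of the entire execution.
\end{theorem}
\begin{proof}
We have $\sum_{i\sim j}A_{ij}z_{ij}>1-\epsilon$ initially and after every red cycle, which proves feasibility.

Let $t_1$ be a time in round $k>K+2R$, and let $I=(t_0,t_1]$ begin with round $k-2R$. The last red cycle of every variable performed its reads in $I'$. Hence $(1-\epsilon)\vyb\leq(1+\frac{\epsilon}{30})(\vy+\vV)+\vv$. A constraint with load below $1-\epsilon$ has $y_i\leq2\nu$, so
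$$
\|\vy\|_1\leq2\epsilon\,\opt+\frac{\innp{\vx,\mA^T\vy}}{1-\epsilon}.
$$
By \eqref{eq:budget}, \eqref{eq:slack} and Lemma~\ref{lem:main}, $\innp{\ones,\vyb}\leq(1+O(\epsilon))\opt+O(\Delta_k/\kappa)$, where $\Delta_k$ is the decrease in $U$ during rounds $k-2R,\dots,k$.

With $C=\emptyset$ we have $F(\vx^*)\leq-(1-3\epsilon)\opt$. By \eqref{eq:final}, $U$ can therefore decrease by at most $10\epsilon\,\opt$ after round $K$. So $\sum_k\Delta_k\leq10(2R+1)\epsilon\,\opt$, and only $O(R/\kappa)$ rounds have $\Delta_k>\kappa\epsilon\,\opt$.
\end{proof}

\section{Dual Averaging with Drifting Speeds}\label{sec:drift}

We now return to \eqref{eq:DA}, in a model with no delays and no crashes. In each \emph{step}, some variables are \emph{active} and apply \eqref{eq:DA} simultaneously, while the others sit out. A schedule has \emph{drift $1/S$} if no variable sits out twice in any $S$ consecutive steps. We let the algorithm run indefinitely. We also allow a \emph{floor} $\underline{x}\in[0,x^{(0)}]$, meaning that each update is followed by $x_j\leftarrow\max\{x_j,\underline{x}\}$. The algorithm of \cite{DO17} has $\underline{x}=0$.

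\begin{theorem}\label{thm:drift}
For every integer $S\geq2$ there is $c>0$ such that, whenever $0<\epsilon\leq\theta\leq c$, there is an instance with $M\leq\epsilon^{-1/c}$ and the following properties.
\begin{enumerate}
\item For $\underline{x}=0$, some schedule with drift $1/S$ keeps $\innp{\ones,\vx}\leq(1-\theta/4)\opt$ during the first $\exp(\frac{c}{\alpha\theta})$ steps.
\item For every floor, some schedule with drift $1/S$ does so during the first $\frac{c}{(\alpha\theta)^2}$ steps.
\end{enumerate}
\end{theorem}

The bounds quoted in the introduction are the cases $\theta=16\epsilon$ and $\theta=c$.

The instance consists of many small gadgets. In each of them, one variable fills two constraints, although a pair of other variables could use them slightly better. As long as the two prices alternate, the schedule can keep both members of the pair tiny. The alternation is supplied by the gadgets themselves: we let them switch to their better solutions one at a time, and each switch reverses the prices of the gadgets further down the line. The notation of Section~\ref{sec:algo} is not used below.

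\subsection{The Instance}

Let $J=8S$. Choose $\xi$ small and $H$ large in terms of $S$, then $P$ large in terms of $S$ and $H$, and finally $c$ small in terms of all of these. The notation $O(\cdot)$ hides only absolute constants. Put
$$
\alpha=\frac{\epsilon}{4P\log(1/\epsilon)},\qquad\delta=J\theta,\qquad\beta=\alpha\delta,\qquad L=\lfloor\xi/\beta\rfloor .
$$
Then $\alpha\leq\theta\leq\delta\leq\xi$. Near load $1$, a change of $\beta$ in the load changes the price by about $\delta$.

Gadget $k\in\{0,\dots,L\}$ has two rows $(k,\pm)$ and three variables $b_k,u_k^+,u_k^-$. For $0\leq l\leq k$, define
$$
\omega_{k,l}=\begin{cases}0,&\text{if }l=0\text{ or }k-l<2J,\\(-1)^{k-l},&\text{otherwise,}\end{cases}
\qquad o^\pm_{k,l}=\beta(2l\pm\omega_{k,l}).
$$
The increments $o^\pm_{k,l+1}-o^\pm_{k,l}$ lie in $\{0,\beta,\dots,4\beta\}$, and the two of them sum to $4\beta$. Let
$$
X_l=\frac{1+2\beta L-4\beta l}{1-\theta}=1+O(\xi),\qquad a_l=\frac{1-2\beta l}{X_l}=1-O(\xi).
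$$
The column of $b_l$ has the entry $\frac12$ in both rows $(l,\pm)$. The column of $u_l^+$ has $a_l$ in row $(l,+)$, and that of $u_l^-$ has $a_l$ in row $(l,-)$. In addition, both of them have $(o^\pm_{k,l+1}-o^\pm_{k,l})/(2X_l)$ in row $(k,\pm)$ for every $k>l$.

Thus the $b$-columns sum to $1$, the $u$-columns sum to $1-\theta$, and all row sums are $O(1)$. If $u_{l'}^\pm=X_{l'}$ for all $l'<l$, these variables put load exactly $o^\pm_{k,l}$ on row $(k,\pm)$ for $k\geq l$. In particular, setting every $u_l^\pm$ to $X_l$ and every $b_l$ to $0$ makes all loads equal to $1$, so
\begin{equation}\label{eq:optlb}
\opt\geq\frac{2(L+1)}{1-\theta}.
\end{equation}
Let $y_k^\pm$ be the load of row $(k,\pm)$ raised to the power $1/\alpha$. The partial derivatives of $f_\alpha$ are
\begin{equation}\label{eq:grads}
g(b_k)=\frac{y_k^++y_k^-}{2}-1,\qquad g(u_k^\pm)=-\theta+a_k(y_k^\pm-1)+e_k,
\end{equation}
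where $e_k$ is the sum of (entry)$\times$(price $-\,1$) over the rows of gadgets $k+1,\dots,L$. The entries involved are $O(\beta)$ each and $O(\xi)$ in total.

\paragraph{Scaling.} To bring the instance into scaled form, multiply it by the reciprocal $\Sigma$ of its smallest non-zero entry. Then add an isolated row and column with entry $\Lambda=\epsilon^{1-P}/(mn)$, where $m=2L+3$ and $n=3L+4$. Since $m,n,\Sigma\leq\epsilon^{-3}$, this entry is the largest one. So $M=\epsilon^{-P}$, and $\alpha$ is exactly the parameter in \eqref{eq:f}.

We keep working with the unscaled gadgets, by measuring each variable as $\Sigma^{1+\alpha}$ times its true value. This preserves the gradients and can only increase the ratio $\innp{\ones,\vx}/\opt$. The isolated variable decreases whenever its load exceeds $1$, so its load stays below $2$ and its measured value below $\alpha$. Define the \emph{depth} of a variable as $D(x)=x^{-\alpha}-1$. An active variable with gradient $g$ then changes its depth by $\gamma\min\{1,g\}$, subject to the floor, where
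$$
\gamma=\Sigma^{-\alpha(1+\alpha)}\frac{\alpha^2}{4}\in\Big[\frac{\alpha^2}{5},\frac{\alpha^2}{4}\Big].
$$
Let $D_0=10\alpha\log(1/\alpha)$, and call a variable \emph{dormant} if its depth is at least $D_0$. A dormant variable is at most $\alpha^5$. The initial value lies in $[\epsilon^P,\epsilon^{P-11}]$, so the initial depth $D^{(0)}$ lies in $[PD_0/40,1]$. The floor is at least this deep.

\subsection{Switching One Gadget}

The \emph{rest point} of a variable is the value at which its gradient vanishes when all other variables are held fixed. We say that the variable is \emph{dominant} if its rest point lies in $[\frac12,3]$ and, at that point, the rows in which it carries at least half of the load contribute at least $\frac12$ to $\sum_iA_{ij}y_i$.

\begin{lemma}\label{lem:relax}(Relaxation.)
The depth of an active dominant variable moves toward the depth of its rest point and does not pass it. If the two depths differ by $d$, it moves by $\Omega(\min\{\alpha^2,d\})$.
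\end{lemma}
\begin{proof}
Write $x=\hat{x}e^{\alpha t}$, where $\hat{x}$ is the rest point, and let $\phi(t)=1+g=\sum_iA_{ij}(\mA\vx)_i^{1/\alpha}$. Then $\phi(0)=1$ and $\phi'(t)=\sum_iA_{ij}^2\,x\,(\mA\vx)_i^{1/\alpha-1}$. Hence $0\leq\phi'\leq\phi$ and $0\leq\phi''\leq\phi'$, and dominance gives $\phi'(0)\geq\frac14$. It follows that $g$ has the sign of $t$ and
$$
\tfrac{1}{4e}\min\{1,|t|\}\leq|\min\{1,g\}|\leq2\min\{1,|t|\}.
$$
On the other hand, $d=\hat{x}^{-\alpha}|e^{-\alpha^2t}-1|$, so $\min\{\alpha^2,d\}$ is within a factor $1.1$ of $\alpha^2\min\{1,|t|\}$. Both claims follow from $\alpha^2/5\leq\gamma\leq\alpha^2/4$.
\end{proof}

Suppose that a variable remains dominant, with its rest point inside a fixed interval. By Lemma~\ref{lem:relax}, it never leaves that interval once inside. If it is always active and its depth starts at distance $d$ from the depths in the interval, it comes within $\alpha^5$ of the interval in $O(d/\alpha^2+\log(1/\alpha))$ steps. We fix an absolute constant $\Gamma$ such that $\Gamma D_0/\gamma$ steps suffice when $d\leq15D_0$.

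\begin{definition}
Gadget $k$ is \emph{finished} if $b_k$ is dormant and $|u_k^\pm/X_k-1-\alpha\theta|\leq\alpha\theta/4$. Consider a point at which gadgets $0,\dots,l-1$ are finished.
\begin{itemize}
\item It is \emph{$l$-regular} if $b_l/2+a_lu_l^\pm+2\beta l\leq2^\alpha$ and, for all $k>l$, both $u_k^\pm$ are dormant and $1-b_k/2\in[\beta(2l-2),\beta(2l+4)]$.
\item It is \emph{$l$-calm} if, for all $k\geq l$, both $u_k^\pm$ are dormant and $|1-b_k/2-2\beta l|\leq\sqrt{\xi}\,\beta$.
\end{itemize}
Every $l$-calm point is $l$-regular.
\end{definition}

\begin{proposition}\label{prop:prices}
Parts \ref{it:prices}--\ref{it:b} hold at every $l$-regular point.
\begin{enumerate}
\item\label{it:prices} (Prices.) We have $y_l^\pm\leq2+O(\xi\delta)$, and $|y_k^\pm-1|\leq7\delta$ for $k\neq l$. If $k\leq l$ is finished, then $y_k^\pm>1$. For all $k$, $e_k=O(\xi\delta)$.
\item\label{it:u} (Earlier gadgets.) If $k\leq l$ and $b_k$ is dormant, then $u_k^\pm$ is dominant, with a rest point $\hat{u}$ satisfying $|\hat{u}/X_k-1-\alpha\theta|\leq\alpha\theta/8$.
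\item\label{it:b} (Later gadgets.) If $k>l$, then $b_k$ is dominant, with a rest point $\hat{b}$ satisfying $1-\hat{b}/2\in[\beta(2l-2),\beta(2l+4)]$.
\item\label{it:calm} (Between switches.) Suppose only that gadgets $0,\dots,l-1$ are finished and that all $u_k^\pm$ with $k\geq l$ are dormant. If $k\geq l$ and $1-b_k/2=\beta(2l+\zeta)$ with $|\zeta|\leq4$, then $y_k^\pm=1+\delta(\pm\omega_{k,l}-\zeta)+O(\xi\delta)$. In particular, $b_k$ is dominant, with rest point at $\zeta=O(\xi)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $k\geq l$, the finished gadgets $0,\dots,l-1$ put a load between $o_{k,l}^\pm$ and $(1+2\alpha\theta)o_{k,l}^\pm=o_{k,l}^\pm+O(\xi\beta)$ on row $(k,\pm)$. The dormant variables add $O(\alpha^5)=O(\xi\beta)$. In the setting of Part~\ref{it:calm}, the load is therefore $1+\beta(\pm\omega_{k,l}-\zeta+O(\xi))$, which proves that part.

At an $l$-regular point, the same estimate with $o_{l,l}^\pm=2\beta l$ bounds $y_l^\pm$. Regularity also gives $u_l^\pm\leq(1+O(\alpha))X_l$. So for $k>l$, the load on row $(k,\pm)$ from variables other than $b_k$ lies in $[\beta(2l-1),\beta(2l+4)]$. This proves Part~\ref{it:b}, since $1-\hat{b}/2$ lies between the two such loads. It also shows that the total load is within $6\beta$ of $1$, and so $|y_k^\pm-1|\leq7\delta$. The rows of a finished gadget $k\leq l$ have loads in $(1,1+2\alpha\theta]$. Hence $e_k=O(\xi)\cdot7\delta+O(\beta)=O(\xi\delta)$, which completes Part~\ref{it:prices}.

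For Part~\ref{it:u}, set one of $u_k^\pm$ to $X_k(1+\alpha\theta(1+z))$ with $|z|\leq\frac18$. The point is still $l$-regular. The load of the variable's own row is $1+\alpha\theta(1+z+O(\xi))$, so by \eqref{eq:grads} its gradient is $\theta z+O(\xi\delta)=\theta(z+O(\xi J))$. This changes sign between $z=-\frac18$ and $z=\frac18$.
\end{proof}

\begin{lemma}\label{lem:persist}(Persistence.)
Consider any step from an $l$-regular point. Every finished gadget $k\leq l$ stays finished. If all $u_k^\pm$ with $k>l$ stay dormant, the new point is $l$-regular. If the old point is $l$-calm and all $u_k^\pm$ with $k\geq l$ stay dormant, the new point is $l$-calm.
\end{lemma}
\begin{proof}
In a finished gadget $g(b_k)>0$, so $b_k$ stays dormant. The interval conditions on $u_k^\pm$ and $b_k$ persist by Lemma~\ref{lem:relax} and Parts \ref{it:u}--\ref{it:calm} of Proposition~\ref{prop:prices}.

It remains to check the condition on gadget $l$. Fix a sign and let $Y=(b_l/2+a_lu_l^\pm+2\beta l)^{1/\alpha}\leq2$. Since $y_l^\pm\geq Y$ and $a_l\geq\frac12$, both $b_l$ and $u_l^\pm$ have gradient at least $Y/2-1$. They are at most $3$, so each grows by a factor of at most $e^{\alpha(1-Y/2)}$. The new value of $Y$ is thus at most $Ye^{1-Y/2}\leq2$.
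\end{proof}

We can now show that a gadget switches quickly once its pair is close to waking up.

\begin{lemma}\label{lem:switch}(Switching.)
Let $l<L$. Start from an $l$-calm point at which $u_l^\pm$ have depth at most $3D_0$ and all $u_k^\pm$ with $k>l$ have depth at least $HD_0/2$. If all variables are active in every step, the algorithm passes through $l$-regular points to an $(l+1)$-calm point. Meanwhile, the depths of the $u_k^\pm$ with $k>l$ change by $O(JD_0)$.
\end{lemma}
\begin{proof}
We show that this takes $O(\frac{D_0}{\gamma\theta})$ steps. At an $l$-regular point $|g(u_k^\pm)|\leq9\delta$ for $k>l$. So during that many steps these depths change by $O(JD_0)$, the variables stay dormant because $H$ is large, and all points are $l$-regular by Lemma~\ref{lem:persist}. In particular, all depths are at least $-D_0$.

Consider the quantity
$$
Q=a_lD(b_l)-\tfrac12\big(D(u_l^+)+D(u_l^-)\big),
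$$
which is at least $-4D_0$ initially. By Proposition~\ref{prop:prices}, truncation lowers $g(b_l)$ by only $O(\xi\delta)$. Truncation and the floor can only decrease the depths of $u_l^\pm$. The prices of gadget $l$ cancel in \eqref{eq:grads}, so each step increases $Q$ by at least $\gamma(\theta-O(\xi\delta))\geq\gamma\theta/2$, as long as $b_l$ is not at the floor. Hence $D(b_l)$ reaches $(\Gamma+2)D_0$, which is well short of the floor, within $O(\frac{D_0}{\gamma\theta})$ steps.

Look at the last step before then in which $b_l$ became dormant. Just after it, $D(b_l)\leq2D_0$ and $Q\geq-4D_0$, so both $u_l^\pm$ have depth at most $13D_0$. A depth changes by at most $\gamma$ per step, so $b_l$ then stays dormant for at least $\Gamma D_0/\gamma$ steps. By relaxation and Part~\ref{it:u} of Proposition~\ref{prop:prices}, gadget $l$ is finished at the end of these steps, and it stays finished. By relaxation and Part~\ref{it:calm}, applied with $l+1$, another $\Gamma D_0/\gamma$ steps make the point $(l+1)$-calm.
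\end{proof}

\subsection{The Schedule}

At an $l$-calm point, \eqref{eq:grads} and Proposition~\ref{prop:prices} give
\begin{equation}\label{eq:calmgrad}
g(u_k^\pm)=\theta\big(\pm J\omega_{k,l}-1+O(J\sqrt{\xi})\big)\qquad\text{for all }k\geq l.
\end{equation}
A gadget that is far from its turn thus sees gradients close to $(J-1)\theta$ and $-(J+1)\theta$ in alternate periods. Their average is negative, but a small difference in speed is enough to cancel it. The next lemma is the only tool the schedule needs. In it, time is divided into blocks of $S$ steps, and a variable may sit out only the last step of a complete block, so the drift is $1/S$.

\begin{lemma}\label{lem:steer}(Steering.)
Let $0<|g|\leq\frac12$ and $\sigma\in[1-\frac{7}{8S},1-\frac{1}{8S}]$. A variable can be scheduled so that after $t$ steps its depth has changed by $\sigma\gamma gt$ up to an error of $4\gamma$, for as long as its gradient is within $\frac{|g|}{16S}$ of $g$ and it does not meet the floor.
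\end{lemma}
\begin{proof}
Measure progress in units of $\gamma g$, and let the variable sit out in a block exactly when it starts that block ahead of $\sigma t$. A full block advances it by at least $S-\frac1{16}\geq\sigma S$. A block with a missed step advances it by at most $S-\frac{15}{16}\leq\sigma S$. Within any block its lead changes by at most $2$. So the lead lies in $[-2,2]$ at the ends of the blocks, and in $[-4,4]$ always.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
Let $\rho=1+1/H$ for the first part of the theorem and $\rho=1$ for the second. Let $\sigma_0=1-\frac{1}{2S}$, and define
$$
d^\pm(i)=\begin{cases}i,&\text{if }0\leq i\leq2J,\\2J,&\text{if }i>2J\text{ is even},\\2J\mp J,&\text{if }i>2J\text{ is odd}.\end{cases}
$$
We show by induction that for each $l\leq L/2$ the schedule can reach an $l$-calm point at which, for all $k\geq l$,
\begin{equation}\label{eq:target}
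\Big|D(u_k^\pm)-\big(2+\sigma_0H\rho^{\,l}d^\pm(k-l)\big)D_0\Big|\leq\frac{D_0}{2}.
\end{equation}
When $\rho=1$ these depths are at most $4JHD_0$, far short of the floor because $P$ is large. When $\rho>1$ there is no floor. Only the variables $u_k^\pm$ ever sit out.

\emph{Start.} During the first $\lfloor D^{(0)}/\gamma\rfloor$ steps every $b_k$ is at most $1$. While the $u_k^\pm$ are dormant, all loads are then below $0.6$, and all gradients are $-1+O(0.6^{1/\alpha})$. So a variable that sits out $N$ of these steps descends to depth $N\gamma+O(\gamma)$. The targets in \eqref{eq:target} for $l=0$ lie in $[2D_0,D^{(0)}/(2S)]$, so each $u_k^\pm$ can be brought within $O(\gamma)$ of its target, and it stays dormant on the way. Now keep all variables active. By relaxation and Part~\ref{it:calm} of Proposition~\ref{prop:prices}, the point becomes $0$-calm within $O(1/\alpha)$ steps. These steps change the depths by $O(\alpha)$, which is less than $D_0/4$.

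\emph{From $l$ to $l+1$.} By \eqref{eq:target}, Lemma~\ref{lem:switch} applies. It leads to an $(l+1)$-calm point and changes the remaining depths by $O(JD_0)$. We follow it by a period of
$$
T_{l+1}=\Big\lfloor\rho^{\,l+1}\frac{HD_0}{\gamma\theta}\Big\rfloor
$$
steps in which all $u_k^\pm$ with $k>l$ are steered. Let $i=k-l-1$. By \eqref{eq:calmgrad}, and since $\xi$ is small, Lemma~\ref{lem:steer} applies to $u_k^\pm$ with $g=\theta(\pm J\omega_{k,l+1}-1)$ while the point is $(l+1)$-calm. The speed that takes the variable to its next target in $T_{l+1}$ steps is
$$
\sigma=\sigma_0\,\frac{d^\pm(i)-d^\pm(i+1)}{\pm J\omega_{k,l+1}-1}+O\Big(\frac{J}{H}\Big).
$$
If $i<2J$, the fraction equals $1$. Otherwise its numerator is $\pm J\omega_{k,l+1}$, and it equals $\frac{J}{J-1}$ or $\frac{J}{J+1}$. In either case $|\sigma-\sigma_0|\leq\frac{1}{7S}+O(\frac{J}{H})\leq\frac{3}{8S}$, as Lemma~\ref{lem:steer} requires. Each steered depth stays within $4\gamma$ of a line segment whose ends are at least $2D_0$. Hence, step by step, these variables stay dormant and the point stays $(l+1)$-calm by Lemma~\ref{lem:persist}. At the end of the period, \eqref{eq:target} holds for $l+1$.

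\emph{Value and duration.} Throughout this schedule all loads are at most $1+O(\alpha)$, and the variables $u_k^\pm$ sum to at most $1.2(L+1)$. By the column sums, the value of the gadgets is their total load plus $\theta\sum_{k,\pm}u_k^\pm$. Including the isolated variable,
$$
\innp{\ones,\vx}\leq2(L+1)\big(1+O(\alpha)+0.6\,\theta\big)\leq2(L+1)(1+0.7\,\theta).
$$
By \eqref{eq:optlb}, this is at most $(1-\theta/4)\opt$. The schedule lasts at least $\sum_{1\leq l\leq L/2}T_l$ steps, where $T_l\geq\rho^{\,l}/(\alpha\theta)$ and $L\geq\xi/(2J\alpha\theta)$. For small enough $c$, this is at least $\exp(\frac{c}{\alpha\theta})$ when $\rho=1+1/H$, and at least $\frac{c}{(\alpha\theta)^2}$ when $\rho=1$.
\end{proof}

\end{document}
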